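\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\newcommand{\Alog}{\ensuremath{\mathcal{A}log}}
\newcommand{\Flog}{\ensuremath{\mathcal{F}log}}
\newcommand{\Slog}{\ensuremath{\mathcal{S}log}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\first}{\mathit{first}}
\newcommand{\last}{\mathit{last}}
\newcommand{\st}{\medskip\noindent}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\begin{frontmatter}
\title{Vicious Circles and Robust Agreement of Aggregate Semantics}
\author{Claude}
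\date{Autonomous unpublished manuscript}

\begin{abstract}
Gelfond and Zhang showed that the semantics of \Alog, \Flog\ and (in the
absence of disjunction) \Slog\ coincide on aggregate stratified programs.
This paper replaces stratification by conditions which are necessary and
sufficient for the semantics to agree \emph{robustly}, i.e., after any
deletion of ground rules and any addition of facts. We also classify robust
agreement over finite domains for function-free programs with variables whose
aggregates compare cardinalities with fixed numbers. It always holds if $=$ is
the only comparison allowed. It is decidable, even with disjunction, if the
comparisons are among $>$, $\geq$ and $\neq$. For every other set of
comparisons it is undecidable.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Answer Set Prolog (ASP) \cite{GL91} has several extensions by aggregates, and
they do not always give a program the same meaning. Three of the best known
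are the language \Alog\ of Gelfond and Zhang \cite{GZ18,GZ19}, which is based
on the Vicious Circle Principle, the language \Flog\ of Faber, Pfeifer and
Leone \cite{FPL11}, and the language \Slog\ of Son and Pontelli \cite{SP07}.
This paper asks when the choice between them does not matter.

The main comparison theorem of \cite{GZ18} (Propositions 6--9 and Corollary 1)
gives a partial answer. On the syntax shared by the languages, an \Alog\ answer
set is an answer set in the other two senses. The converse holds for
\emph{aggregate stratified} programs, in which no predicate depends on itself
through an aggregate. The next two programs are outside this class, and they
behave quite differently.

\begin{example}[Recursion That Causes Disagreement]\label{trust}
Let $P_1$ say that a person endorsed by two trusted people is trusted:
\begin{verbatim}
trusted(X) :- card{Y : endorses(Y,X), trusted(Y)} >= 2.
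\end{verbatim}
Suppose that Ann and Bob are trusted and endorse Carl, and that Ann and Carl
endorse Dora. All three semantics conclude that Carl and Dora are trusted. Now
add the fact that Dora endorses Carl. The conclusions of \Flog\ and \Slog\
stand, but there is no longer an \Alog\ answer set.
\end{example}

\begin{example}[Harmless Recursion]\label{alarm}
The program $P_2$
\begin{verbatim}
alarm(X)   :- card{Y : warns(Y,X)} > 1, not manual(X).
warns(Y,X) :- alarm(X), linked(X,Y), manual(X).
\end{verbatim}
has recursion through an aggregate even after grounding. Yet no collection of
facts makes the semantics disagree on it.
\end{example}

We look for the exact boundary between such programs. A stratified program
stays stratified when ground rules are deleted and facts are added, so the
agreement proved in \cite{GZ18} survives these changes. We call such agreement
\emph{robust}. The programs with robust agreement form the largest class closed
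under the two operations for which the comparison theorem holds. Our results
are as follows.

\begin{itemize}
\item We characterize robust agreement for ground programs, which may have
infinite rules, arbitrary aggregates and, for \Flog, disjunction. If there are
finitely many head atoms, the only obstruction to the agreement of \Alog\ and
\Flog\ is a \emph{vicious loop}. For non-disjunctive programs whose rules
depend on finitely many true atoms, the only obstruction to the agreement of
\Alog\ and \Slog\ is a \emph{vicious chain}, a chordless circle or ray of a
certain kind.

\item For finite ground programs with one bound variable per aggregate and
polynomial-time aggregate functions, robust agreement of \Alog\ and \Flog\ is
$\Pi^P_2$-complete. Without disjunction it is coNP-complete.

\item For function-free programs with variables which compare cardinalities
with fixed numbers, we prove a trichotomy for robust agreement over all finite
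domains. According to the comparisons allowed, it is automatic, decidable or
undecidable. The decidable case, that of $>$, $\geq$ and $\neq$, allows default
negation, disjunction and unrestricted recursion. Without disjunction it is
EXPSPACE-complete. If deletion of rules is dropped from the definition, the
problem is undecidable already for $>$.
\end{itemize}

Section~\ref{syn} recalls the three semantics. Section~\ref{prop} treats ground
programs and Section~\ref{alg} programs with variables. Earlier work is
discussed in Section~\ref{comp} and open questions in Section~\ref{concl}.
The proofs are collected in the appendix.

\section{Syntax and Semantics}\label{syn}

\subsection{Syntax}

An \emph{aggregate atom} has the form
\[ f\{\bar X : cond\} \odot k. \]
Here $cond$ is a finite set of regular atoms, $\bar X$ is a non-empty list of
variables occurring in $cond$, $f$ is a possibly partial function from sets of
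tuples to integers, and $\odot$ is one of $>,\geq,<,\leq,=,\neq$. The variables
$\bar X$ are \emph{bound} in this atom. Other occurrences of variables are
\emph{free}. The word ``atom'' alone means a regular atom.

A \emph{rule} $r$ has the form
\[ head(r) \leftarrow pos(r),\ not\ neg(r),\ agg(r), \]
where $head(r)$ is a set of atoms read as a disjunction, $pos(r)$ and $neg(r)$
are sets of atoms, $not$ applies to each member of $neg(r)$, and $agg(r)$ is a
set of aggregate atoms. These sets may be infinite. A \emph{fact} has one head
atom and an empty body. A \emph{program} is a set of rules. It is
\emph{non-disjunctive} if no head has two atoms.

Grounding replaces free occurrences of variables by ground terms. As in the
proofs of \cite{GZ18}, all semantics are applied to the same ground program,
and there is no classical negation. We do not put $not$ before aggregate atoms.
For total aggregates, which the comparison theorem assumes, this loses nothing,
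since one can use the complementary relation instead.

\subsection{Semantics}

Let $J$ be a set of ground atoms. The \emph{extension} in $J$ of a ground
aggregate atom $\alpha$ is
$ext_\alpha(J)=\{\bar t : cond(\bar t)\subseteq J\}$.
The atom $\alpha$ is true in $J$ if $f(ext_\alpha(J))$ is defined and stands in
the relation $\odot$ to $k$. Truth of bodies and models of programs are defined
as usual. By $\Pi_A$ we denote the set of rules of $\Pi$ whose bodies are true
in $A$. The atoms on which a rule depends in $A$ are
\[ dep(r,A)=pos(r)\ \cup \bigcup_{\alpha\in agg(r)}\
   \bigcup_{\bar t\in ext_\alpha(A)} cond_\alpha(\bar t). \]
The following restates the definitions used in \cite{GZ18}. We apply the last
one to infinite programs as well.

\begin{definition}[Answer Sets]
A model $A$ of a ground program $\Pi$ is
\begin{itemize}
\item an \emph{\Alog\ answer set} if it is a minimal model of the rules
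$head(r)\leftarrow dep(r,A)$ with $r\in\Pi_A$;
\item an \emph{\Flog\ answer set} if it is a minimal model of $\Pi_A$;
\item an \emph{\Slog\ answer set}, for non-disjunctive $\Pi$, if it is the least
fixpoint of the monotone operator which maps $I\subseteq A$ to the set of heads
of the rules whose bodies are true in every $J$ with
$I\subseteq J\subseteq A$.
\end{itemize}
\end{definition}

Every \Alog\ answer set is an \Flog\ answer set, and for non-disjunctive
programs the \Slog\ answer sets lie in between (see \cite{GZ18,AFG23}, or
Lemma~\ref{support}). So whenever \Alog\ and \Flog\ agree on a non-disjunctive
program, all three semantics do.

\begin{definition}[Robust Agreement]
A \emph{variation} of a ground program $\Pi$ is the union of a subset of $\Pi$
and a set of facts over the signature of $\Pi$. Two semantics \emph{agree
robustly} on $\Pi$ if they assign the same answer sets to each of its
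variations.
\end{definition}

\section{Properties of Ground Programs}\label{prop}

We need some terminology, all of it relative to a set $A$ of ground atoms. Let
$V\subseteq A$. A rule $r$ is a \emph{rule for $V$} if its body is true in $A$
and $\emptyset\neq head(r)\cap A\subseteq V$. It \emph{refers to} $V$ if
$dep(r,A)$ meets $V$. A rule for $V$
\begin{itemize}
\item \emph{$\cA$-supports} $V$ if it does not refer to $V$;
\item \emph{$\cS$-supports} $V$ if its body is true in every $J$ with
$A-V\subseteq J\subseteq A$;
\item \emph{$\cF$-supports} $V$ if its body is true in $A-V$.
\end{itemize}

\begin{definition}[Vicious Sets, Loops and Chains]\label{vicious}
Let $\Pi$ be a ground program and $\emptyset\neq U\subseteq A$.
\begin{enumerate}
\item For $\cL\in\{\cF,\cS\}$, the set $U$ is \emph{$\cL$-vicious} if each
non-empty subset of $U$ is $\cL$-supported by a rule of $\Pi$ which refers to
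$U$.
\item $U$ is a \emph{vicious loop} if each non-empty proper subset of $U$ is
$\cA$-supported by a rule of $\Pi$ which refers to $U$, and $U$ itself is
$\cF$-supported by such a rule.
\item Let $U$ be listed without repetitions as $u_0,u_1,\dots$, where the
indices range over the integers modulo some $n\geq1$ (a \emph{circle}) or over
the natural numbers (a \emph{ray}). Let $r_i\in\Pi_A$ have head $u_i$ and satisfy
\[ dep(r_i,A)\cap U=\{u_{i+1}\}. \]
Call $r_i$ \emph{slack} if its body is true in $A-\{u_{i+1}\}$. A \emph{vicious
chain} is a circle with at least one slack rule or a ray with infinitely many.
\end{enumerate}
A program \emph{has} such an object if it has one relative to some $A$.
\end{definition}

A ground program is \emph{finitary} if $dep(r,A)$ is finite for all $A$ and all
$r\in\Pi_A$. This is so if its rules are finite and its aggregates, like
$card$, are undefined on infinite sets. An aggregate atom is \emph{convex} if,
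whenever it is true in two sets $J\subseteq J'$, it is true in all sets between
them.

\begin{proposition}[Exact Conditions for Robust Agreement]\label{exact}
Let $\Pi$ be a ground program.
\begin{enumerate}
\item \Alog\ and \Flog\ agree robustly on $\Pi$ iff it has no $\cF$-vicious set.
For non-disjunctive $\Pi$ the same holds for \Slog\ and $\cS$-vicious sets.
\item If $\Pi$ has finitely many head atoms, then \Alog\ and \Flog\ agree
robustly on $\Pi$ iff it has no vicious loop.
\item If $\Pi$ is non-disjunctive and finitary, then \Alog\ and \Slog\ agree
robustly on $\Pi$ iff it has no vicious chain. If, in addition, its aggregate
atoms are convex, this condition characterizes robust agreement of all three
semantics.
\end{enumerate}
\end{proposition}

\begin{example}[A Loop Which Is Not a Chain]\label{loop}
The following program is discussed in \cite{SP07,GZ18}.
\begin{verbatim}
p(1) :- p(0).    p(0) :- p(1).
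p(1) :- card{X : p(X)} != 1.
\end{verbatim}
Let $0$ and $1$ be the only constants. Then $U=A=\{p(0),p(1)\}$ is a vicious
loop. No rule can be slack, since removing one atom on which a true body
depends makes it false. Hence \Alog\ agrees robustly with \Slog\ but not with
\Flog. With a third constant $2$, the last rule becomes a vicious chain of
length one relative to $\{p(0),p(1),p(2)\}$.
\end{example}

It is useful to have a sufficient test which is easier to apply. Let $G(\Pi,A)$
be the graph on $A$ with an arc from $h$ to $b$ whenever some $r\in\Pi_A$ has
$h\in head(r)$ and $b\in dep(r,A)$. The arc is \emph{critical} if the body of
some such $r$ is true in a subset of $A-\{b\}$.

\begin{proposition}[Critical Arcs]\label{graph}
Let $\Pi$ be a ground program. If no walk in $G(\Pi,A)$ passes through critical
arcs infinitely often, then $A$ is an \Alog\ answer set of $\Pi$ iff it is an
\Flog\ answer set of $\Pi$.
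\end{proposition}

This settles Example~\ref{alarm}, where all the graphs of all variations are
acyclic. It also covers the digital circuits of \cite[Example 9]{GZ18}, for any
finite wiring without cycles. Neither program is aggregate stratified.

Call a ground aggregate atom \emph{exact} if it has the same extension in any
two sets $J\subseteq J'$ in which it is true. For instance,
$card\{\bar X:cond\}=k$ is exact. An atom \emph{occurs} in an aggregate atom if
it belongs to an instance of its condition.

\begin{corollary}[Weak Stratification]\label{weak}
Suppose that ordinals $\|a\|$ can be assigned to ground atoms so that, for every
rule $r$ of a ground program $\Pi$ and every $h\in head(r)$,
\begin{enumerate}
\item $\|b\|\leq\|h\|$ if $b\in pos(r)$ or $b$ occurs in an exact aggregate atom
of $r$;
\item $\|b\|<\|h\|$ if $b$ occurs in any other aggregate atom of $r$.
\end{enumerate}
Then \Alog\ and \Flog\ agree robustly on $\Pi$. So does \Slog\ if $\Pi$ is
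non-disjunctive.
\end{corollary}

The corollary contains the equivalence results of \cite{GZ18}: give each atom
the level of its predicate. Proposition~\ref{exact} goes further than either
test.

\begin{example}[A Cycle with a Chord]
Consider the program
\begin{verbatim}
q :- card{X : p(X)} > 0.    p(a) :- s.    s :- p(a), q.
\end{verbatim}
over the constants $a,b$. For $A=\{q,s,p(a),p(b)\}$ the cycle $q,p(a),s$ has a
critical arc. Only the first rule can be slack, so a vicious chain would have to
run through $q$, $p(a)$ and $s$. But the rule for $s$ depends on two of these
atoms. Hence there is no vicious chain, and all three semantics agree robustly.
\end{example}

\begin{proposition}[Complexity]\label{ground}
Consider finite function-free ground programs with finite rules over a listed
set of constants, with one bound variable in each aggregate atom. Let the
aggregate functions come from a fixed finite set which contains $card$ and whose
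members can be evaluated in polynomial time. Robust agreement of \Alog\ and
\Flog\ is $\Pi^P_2$-complete for such programs, and coNP-complete for the
non-disjunctive ones.
\end{proposition}

\section{An Algorithm for Programs with Variables}\label{alg}

Stratification is checked once, before the data and the domain are known. We
now determine when this can be done for the exact condition.

A \emph{counting program} is a finite set of finite rules whose terms are
variables and constants, and whose aggregate atoms have the form
$card\{\bar X:cond\}\odot k$ with $k$ a natural number. There are no other
built-in relations. It is a \emph{$\Gamma$-program} if every $\odot$ in it
belongs to $\Gamma$. A \emph{finite grounding} is the grounding over a finite
set of constants which includes those of the program. The program is
\emph{robust} if \Alog\ and \Flog\ agree robustly on all its finite groundings.

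\begin{proposition}[Trichotomy]\label{tri}
Let $\Gamma$ be a non-empty subset of $\{>,\geq,<,\leq,=,\neq\}$.
\begin{enumerate}
\item If $\Gamma=\{=\}$, every $\Gamma$-program is robust.
\item If $\Gamma\subseteq\{>,\geq,\neq\}$, robustness of $\Gamma$-programs is
decidable and belongs to 2NEXPTIME. For non-disjunctive $\Gamma$-programs it is
EXPSPACE-complete, and it is equivalent to robust agreement of \Alog\ and \Slog\
on all finite groundings.
\item In all other cases robustness is undecidable, even for non-disjunctive
$\Gamma$-programs.
\end{enumerate}
\end{proposition}

Thus equality is harmless alone, but leads to undecidability together with any
other comparison. The second part also shows that the gap between \Slog\ and
\Flog\ in Example~\ref{loop} closes once the domain may grow. The next result
explains why variations allow rules to be deleted.

\begin{proposition}[Agreement under Added Facts Only]\label{facts}
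It is undecidable whether a non-disjunctive $\{>\}$-program, combined with any
finite set of facts, has the same \Alog\ and \Flog\ answer sets.
\end{proposition}

The rest of this section describes the decision procedure. Fix a
$\{>,\geq,\neq\}$-program $\Pi$. Call an aggregate atom \emph{demanding} if it is
false when its extension is empty. We assume that every atom without bound
variables in the condition of a demanding aggregate atom of $r$ also belongs to
$pos(r)$. Adding these atoms changes neither the truth of a body nor the set
$dep(r,A)$ of a true body, so it does not affect robustness. Let $K$ be the set
of constants of $\Pi$, and $N$ the length of $\Pi$.

A \emph{frame} is a triple $\fB=(B,A,U)$, where $B\supseteq K$ is a finite set of
constants and $U\subseteq A$ are sets of ground atoms over $B$ and the
predicates of $\Pi$. Its \emph{restriction} to a set between $K$ and $B$ keeps
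the atoms over that set. An \emph{embedding} is an injection of constants which
fixes $K$ pointwise and preserves membership and non-membership in $A$ and in
$U$. An \emph{isomorphism} is a surjective embedding.

\begin{definition}[Certificate]
A ground instance $r$ over $B$ of a rule of $\Pi$ is \emph{usable} in a frame
$\fB=(B,A,U)$ if
\begin{enumerate}
\item $\emptyset\neq head(r)\cap A\subseteq U$, $pos(r)\subseteq A$ and
$neg(r)\cap A=\emptyset$;
\item every demanding aggregate atom of $r$ has a non-empty extension in $A$;
\item $dep(r,A)$ meets $U$.
\end{enumerate}
Let $Cl(\fB)$ consist of the propositional clauses
\[ \bigwedge(pos(r)\cap U)\rightarrow\bigvee(head(r)\cap A) \]
for usable $r$. The frame is a \emph{certificate} if $U\neq\emptyset$ and
$Cl(\fB)$ classically entails every atom of $U$.
\end{definition}

We will show that $\Pi$ is robust iff it has no certificate. Note that the
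definition involves no counting. For $P_1$ a certificate is given by one constant
$c$, $A=\{trusted(c),endorses(c,c)\}$ and $U=\{trusted(c)\}$. The missing
endorsements can be supplied by copies of $c$.

There are infinitely many frames, so the algorithm works with their small
pieces. The \emph{type} of an atom $u\in U$ is the restriction of the frame to
$K$ and the constants of $u$, with $u$ distinguished, taken up to isomorphism.
For a set $\Theta$ of types, a \emph{$\Theta$-frame} is a frame in which all
atoms of $U$ have types in $\Theta$. A type $t\in\Theta$ is \emph{provable over
$\Theta$} if the clauses of some $\Theta$-frame entail an atom of type $t$.

To test this, represent $t$ by a frame $\fP$ with set of constants $P$ and
distinguished atom $u$. Let $\cK(t,\Theta)$ be the class of $\Theta$-frames whose
restriction to $P$ is $\fP$, each equipped with a linear order of its constants
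outside $P$. Embeddings between these must also fix $P$ pointwise and preserve
the order. A member of the class is \emph{small} if it has at most $N$ constants
outside $P$. The \emph{ordered type} of an atom $v\in U$ is the ordered
restriction to $P$ and the constants of $v$, with $v$ distinguished, taken up to
isomorphism.

\begin{definition}[Refuting Pattern]
A \emph{pattern} is a set $Z$ of ordered types. For $\fB\in\cK(t,\Theta)$ let
$M_Z(\fB)$ be the set of atoms of $U$ whose ordered types are in $Z$. The
pattern \emph{refutes $t$ over $\Theta$} if, for every small
$\fB\in\cK(t,\Theta)$, the set $M_Z(\fB)$ satisfies $Cl(\fB)$ and does not
contain $u$.
\end{definition}

Up to isomorphism there are finitely many types, patterns and small frames.
Hence the following function is effective.

\begin{tabbing}
1.\quad\=\quad\=\kill
{\bf function} Robust\\
\>{\bf input}: a $\{>,\geq,\neq\}$-program $\Pi$;\\
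\>{\bf output}: $true$ if $\Pi$ is robust, $false$ otherwise;\\
1.\>$\Theta$ := the set of all types;\\
2.\>{\bf while} some pattern refutes some $t\in\Theta$ over $\Theta$ {\bf do}\\
3.\>\>$\Theta$ := $\Theta-\{t\}$;\\
4.\>{\bf return} $(\Theta=\emptyset)$.
\end{tabbing}

\begin{proposition}[Correctness of the Algorithm]\label{correct}
For every $\{>,\geq,\neq\}$-program $\Pi$ and all choices in line 2, the function
terminates, and it returns $true$ iff $\Pi$ is robust.
\end{proposition}

\section{Comparison with Other Approaches}\label{comp}

\subsection{Conditions for Agreement}

The inclusion of \Alog\ answer sets among \Flog\ answer sets was found
independently, for non-disjunctive programs, by Alviano and Faber \cite{AF15}.
The survey \cite{AFG23} charts the inclusions between the main semantics
according to the monotonicity of the aggregates. Alviano and Leone \cite{AL15}
determine the complexity of reasoning in \Alog\ and compile it into \Flog\ with
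auxiliary atoms. We ask instead when no compilation is needed.

The closest results are sufficient conditions for agreement. Besides aggregate
stratification \cite{GZ18,GZ19}, there is a class of aggregates on which
Cabalar, Fandinno, Schaub and Schellhorn \cite{CFSS19} show the semantics of
\Alog\ and of Ferraris to coincide. Our exact atoms follow that idea, and we do
not regard the first part of Proposition~\ref{tri} as new. The same two readings
of aggregates are compared for hybrid programs in \cite{CFSW20}. Harrison and
Lifschitz \cite{HL19} compare \Flog\ with the semantics of Ferraris by means of
paths with infinitely many critical edges. Proposition~\ref{graph} adapts their
device to \Alog.

We know of no earlier necessary and sufficient condition of the kind given in
Proposition~\ref{exact}, nor of a decision procedure or classification like that
of Section~\ref{alg}.

\subsection{Techniques}

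Our notions of support are forms of the familiar unfounded set criterion, given
for \Flog\ by Faber \cite{Fab05}. The first requirement on a vicious loop adapts
the elementary loops of Gebser and Schaub, as reformulated in \cite{GLL11}. The
passage to a minimal unfounded set is also taken from there. Comparing answer
sets under added facts is the idea of uniform equivalence \cite{EFW07}, and the
$\Pi^P_2$ lower bound uses the saturation method of \cite{EG95}.

The algorithm rests on two theorems about finite structures. Herwig's theorem
\cite{Her95} is used to obtain a finite model, as Gr\"adel \cite{Gra99} used it
for the guarded fragment. The Ne\v{s}et\v{r}il--R\"odl theorem \cite{NR77} is used
to replace arbitrary countermodels by ones which depend only on types. This route
to decidability is due to Bodirsky, Pinsker and Tsankov \cite{BPT13}. It was
recently applied to the containment problem for guarded monotone SNP
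\cite{BPR25}.

\section{Conclusion and Future Work}\label{concl}

We have replaced aggregate stratification in the comparison theorem of Gelfond
and Zhang by the weakest hypothesis that is preserved under deleting ground rules
and adding facts. For counting programs we have found all sets of comparisons for
which this hypothesis can be checked before grounding. Our conditions are not
necessary for agreement on one fixed program, since a program may contain rules
which mask a vicious loop.

Two questions remain open. For disjunctive $\{>,\geq,\neq\}$-programs we have
shown only that robustness is EXPSPACE-hard and in 2NEXPTIME. Also, the
trichotomy concerns $card$ alone, and it would be interesting to extend it to
$sum$, $min$ and $max$.

\section{Appendix}

\subsection{Properties of Ground Programs}

We often use the following \emph{locality} property. If $r\in\Pi_A$ and
$J\subseteq A$, then the truth of the body of $r$ in $J$ depends only on
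$J\cap dep(r,A)$. Indeed, its negative literals remain true in $J$, and
$ext_\alpha(J)$ consists of those $\bar t\in ext_\alpha(A)$ for which
$cond(\bar t)\subseteq J$. Consequently $\cA$-support implies $\cS$-support,
which implies $\cF$-support. Note also that a rule for $V$ is a rule for every
larger subset of $A$.

\begin{lemma}[Answer Sets and Support]\label{support}
Let $\cL\in\{\cA,\cS,\cF\}$, with $\Pi$ non-disjunctive if $\cL=\cS$. A model $A$
of $\Pi$ is an $\cL log$ answer set iff every non-empty $V\subseteq A$ is
$\cL$-supported by a rule of $\Pi$.
\end{lemma}

\noindent Proof. Since $A$ is a model, the head of each $r\in\Pi_A$ meets $A$. So
$A-V$ violates $head(r)\leftarrow dep(r,A)$ iff $r$ $\cA$-supports $V$, and it
violates $r$ iff $r$ $\cF$-supports $V$. The least fixpoint of the \Slog\
operator is $A$ iff no proper subset of $A$ is closed under the operator. The set
$A-V$ fails to be closed iff some rule $\cS$-supports $V$. \done

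\st{\bf Proof of Proposition~\ref{exact}.}

\st\emph{Part 1.} Let $\cL\in\{\cF,\cS\}$, and suppose that \Alog\ and $\cL log$
disagree on a variation $\Pi'$. By Lemma~\ref{support} there are a model $A$ of
$\Pi'$ and a non-empty $U\subseteq A$ such that

\st (1) every non-empty subset of $A$ is $\cL$-supported by a rule of $\Pi'$, and

\st (2) every rule of $\Pi'$ for $U$ refers to $U$.

\st For a non-empty $V\subseteq U$, the rule given by (1) is a rule for $U$. By
(2) it refers to $U$. Thus it is not a fact, and it belongs to $\Pi$. So $U$ is
$\cL$-vicious.

Conversely, let $U$ be $\cL$-vicious relative to $A$. Let $\Pi'$ consist of the
facts $A-U$ and of those rules of $\Pi$ for $U$ which refer to $U$. Then $A$ is a
model of $\Pi'$ and (2) holds. So does (1): a subset of $A$ not contained in $U$
is supported by a fact, and a non-empty subset of $U$ is supported because $U$ is
vicious. Hence $A$ is an $\cL log$ answer set of $\Pi'$ but not an \Alog\ one.

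\st\emph{Part 2.} A vicious loop is $\cF$-vicious. Conversely, let $U$ be
$\cF$-vicious. Its singletons are supported, so it consists of head atoms and is
finite. Let $R$ be the set of rules for $U$ which refer to $U$. No rule of $R$
$\cA$-supports $U$. Choose a minimal non-empty $E\subseteq U$ with this property.
Then

\st (3) every rule of $R$ which is a rule for $E$ refers to $E$.

\st Each non-empty proper subset of $E$ is $\cA$-supported by a rule of $R$, by
minimality. The set $E$ is $\cF$-supported by a rule of $R$, because $U$ is
vicious. By (3) all these rules refer to $E$. So $E$ is a vicious loop, and Part 1
applies.

\st\emph{Part 3.} Let $U$ be the set of atoms of a vicious chain, and let
$\emptyset\neq V\subseteq U$. Start at an atom of $V$ and advance to the first
index $j$ such that $u_{j+1}\notin V$ or $r_j$ is slack. Then $u_j\in V$, and by
locality $r_j$ $\cS$-supports $V$. It also refers to $U$. So $U$ is
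$\cS$-vicious.

Conversely, let $W$ be $\cS$-vicious. We enumerate $W$ by transfinite recursion.
As long as $V_\beta=W-\{v_\gamma:\gamma<\beta\}$ is non-empty, choose a rule
$s_\beta$ which $\cS$-supports $V_\beta$ and refers to $W$. Let $v_\beta$ be its
head, and call $\beta$ the rank of $v_\beta$. By the definition of $\cS$-support,

\st (4) if $\gamma\geq\beta$, the body of $s_\beta$ is true in $A-\{v_\gamma\}$.

\st Draw arcs from $v_\beta$ to all atoms of $dep(s_\beta,A)\cap W$. Every vertex
has a finite, non-zero number of successors. We claim that there is a cycle or an
infinite path $u_0,u_1,\dots$ whose vertices are joined only by the arcs from
$u_i$ to $u_{i+1}$.

If the graph has a cycle, take a shortest one. Otherwise take an infinite path
$w_0,w_1,\dots$. Put $u_0=w_0$, and let $u_{i+1}$ be the successor of $u_i$ which
comes last on this path. Acyclicity excludes loops and backward arcs among the
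$u_i$, and the choice of $u_{i+1}$ excludes other forward arcs. This proves the
claim.

The rules chosen for the $u_i$ therefore form a circle or a ray. Ranks cannot
decrease all the way round a circle, nor from some point on along a ray. By (4),
each step at which the rank does not decrease has a slack rule. So the chain is
vicious, and Part 1 applies.

Finally, if the aggregate atoms are convex, $\cF$-support and $\cS$-support
coincide. Hence so do the two kinds of vicious sets. \done

\st{\bf Proof of Proposition~\ref{graph}.} Suppose that $A$ is an \Flog\ answer
set but not an \Alog\ one. By Lemma~\ref{support}, some non-empty $U\subseteq A$
has no $\cA$-support. There is $u\in U$ from which no walk inside $U$ contains a
critical arc. Otherwise we could concatenate infinitely many such walks. Let $V$
be the set of atoms reachable from $u$ inside $U$, including $u$.

Some rule $r$ $\cF$-supports $V$. It is a rule for $U$, so there is
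$b\in dep(r,A)\cap U$. Take $h\in head(r)\cap A$. Then $h\in V$ and there is an
arc from $h$ to $b$, so $b\in V$. The body of $r$ is true in
$A-V\subseteq A-\{b\}$. Hence the arc is critical, contrary to the choice of $u$.
\done

\st{\bf Proof of Corollary~\ref{weak}.} The hypothesis passes to variations.
Levels do not increase along the arcs of $G(\Pi,A)$. Let $r\in\Pi_A$. If
$b\in pos(r)$, or if $b\in cond_\alpha(\bar t)$ for an exact $\alpha\in agg(r)$
and $\bar t\in ext_\alpha(A)$, then the body of $r$ is false in all subsets of
$A-\{b\}$. Hence levels decrease strictly along critical arcs, and
Proposition~\ref{graph} applies to every $A$. \done

\st{\bf Proof of Proposition~\ref{ground}.} We consider the complementary
problem.

\st\emph{Membership.} Only the polynomially many atoms occurring in the rules or
in their aggregate atoms matter. Guessing $A$ and $U$ and checking all subsets of
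$U$ gives the bound $\Sigma^P_2$.

Without disjunction, guess $A$ and a vicious loop $U$. The requirement on $U$
itself is easy to check. Call $C\subseteq U$ closed if it contains the head of
each rule $r$ for $U$ with $\emptyset\neq dep(r,A)\cap U\subseteq C$. A non-empty
proper subset $V$ of $U$ lacks the required support iff $U-V$ is closed. So it is
enough to check that the closure of each singleton is $U$. This takes polynomial
time.

\st\emph{Hardness.} We use two observations about an $\cF$-vicious set $U$. It
consists of head atoms. Moreover, a rule which $\cF$-supports $U$ and refers to
$U$ must refer to it through an aggregate atom. Below, $\alpha$ stands for
$card\{X:g(X)\}\geq0$.

Given clauses $C_1,\dots,C_m$, take the rules
\[ c_0\leftarrow\alpha,\qquad c_i\leftarrow c_{i-1},l\quad(l\in C_i),\qquad
   g(a)\leftarrow c_m, \]
where $\neg x$ is written as $not\ x$. If a set $T$ of variables satisfies the
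clauses, then $U=\{c_0,\dots,c_m,g(a)\}$ is $\cF$-vicious relative to $T\cup U$.
Indeed, a non-empty subset is supported by a rule for its first element in this
list. Conversely, an $\cF$-vicious $U$ contains $g(a)$. Looking at the supports of
singletons, we find in turn that $c_m,\dots,c_0\in U$ and that $A$ satisfies a
literal of each clause. This proves NP-hardness.

Now consider $\exists\bar x\,\forall y_1\dots y_n\,\varphi$ with $n\geq1$ and
$\varphi$ in disjunctive normal form. Let $Y=\{y_1,y_1',\dots,y_n,y_n'\}$. In each
disjunct $D$ write $\neg x$ as $not\ x$ and $\neg y_i$ as $y_i'$. Take the rules
\[ \textstyle\bigvee Y\leftarrow\alpha,\qquad s\leftarrow y,\qquad
   y_i\vee y_i'\leftarrow s, \]
\[ w\leftarrow s,D,\qquad y\leftarrow w,\qquad g(a)\leftarrow Y \]
for all $y\in Y$, all $i$ and all $D$.

Suppose that $T\subseteq\bar x$ witnesses the formula. Put $U=Y\cup\{s,w,g(a)\}$
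and $A=T\cup U$. All rules of $\Pi_A$ refer to $U$. If $V\subseteq U$ has no
$\cF$-support, then $A-V$ satisfies $\Pi_A$. It then contains, in turn, some
$y\in Y$, the atom $s$, one atom of each pair $y_i,y_i'$, the atom $w$, all of
$Y$, and $g(a)$. So $V$ is empty, and $U$ is $\cF$-vicious.

Conversely, let $U$ be $\cF$-vicious relative to $A$. By the observations, the
first rule is a rule for $U$ and $g(a)\in U$. The support of $\{g(a)\}$ gives
$Y\subseteq A$, and hence $Y\subseteq U$. Suppose that $\sigma\subseteq Y$ encodes
an assignment which falsifies $\varphi$ when $\bar x$ is interpreted by $A$. Let
$V=U-(\sigma\cup\{s\})$. This set contains $g(a)$.

The rules of the first line are not rules for $V$. Since $(A-V)\cap Y=\sigma$, the
rules with heads $w$ and $g(a)$ have false bodies in $A-V$. A rule $y\leftarrow w$
either does not refer to $U$ or has $w\in V$. So $V$ lacks the required support, a
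contradiction. Thus the formula is true. \done

\subsection{Correctness of the Algorithm}

In this subsection $\Pi$ is a $\{>,\geq,\neq\}$-program, prepared as in
Section~\ref{alg}.

\begin{lemma}[Elimination of Counting]\label{blow}
The following are equivalent: (a) $\Pi$ is not robust; (b) $\Pi$ has a
certificate; (c) some finite grounding of $\Pi$ has an $\cS$-vicious set.
\end{lemma}

\noindent Proof. An $\cS$-vicious set is $\cF$-vicious, so (c) implies (a) by
Proposition~\ref{exact}.

Assume (a). Let $U$ be $\cF$-vicious relative to $A$ in the grounding over $B$. For
a proper subset $M$ of $U$, take a rule which $\cF$-supports $U-M$ and refers to
$U$. It is usable in $(B,A,U)$, and its clause is false in $M$. So this frame is a
certificate.

Assume (b), with certificate $(B,A,U)$. Let $m\geq1$ exceed all bounds $k$ in
$\Pi$. Form $B'$ by adding new copies $c^1,\dots,c^m$ of each $c\in B$. Let
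$\pi:B'\to B$ fix $B$ and send copies to their originals, and put
$A'=\pi^{-1}(A)$. The sets $A'$ and $A$ have the same atoms over $B$. We claim that

\st (1) if $r$ is usable, $A'-U\subseteq J\subseteq A'$ and $pos(r)\subseteq J$,
then the body of $r$ is true in $J$.

\st The regular literals of $r$ are clearly true. Let $\alpha\in agg(r)$. If
$\alpha$ is not demanding and $ext_\alpha(J)$ is empty, then $\alpha$ is true in
$J$. In the remaining cases there is $\bar t\in ext_\alpha(A)$ such that the atoms
of $cond(\bar t)$ which come from atoms without bound variables are in $J$. For
demanding $\alpha$ this follows from usability and $pos(r)\subseteq J$. Otherwise
take the image under $\pi$ of a tuple in $ext_\alpha(J)$.

Let $\bar t^j$ consist of the $j$-th copies of the members of $\bar t$. An atom of
$cond(\bar t^j)$ which comes from an atom with a bound variable lies in $A'$ and
contains a copy. So it is not in $U$, and it belongs to $J$. Therefore
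$ext_\alpha(J)$ contains the $m$ distinct tuples $\bar t^1,\dots,\bar t^m$. Since
$m>k$ and the relation is $>$, $\geq$ or $\neq$, the atom $\alpha$ is true. This
proves (1).

Let $\emptyset\neq V\subseteq U$. The set $U-V$ falsifies the clause of some usable
$r$. Thus $pos(r)\cap V=\emptyset$ and $\emptyset\neq head(r)\cap A'\subseteq V$.
By (1), $r$ $\cS$-supports $V$ relative to $A'$. It refers to $U$ because
$dep(r,A)\subseteq dep(r,A')$. This gives (c). \done

\st Two properties of the clauses will be used below.

\st (E1) An embedding of $\fB$ into $\fC$ maps $Cl(\fB)$ into $Cl(\fC)$.

\st (E2) Each clause of $Cl(\fB)$ is a clause of a restriction of $\fB$ with at most
$N$ constants outside $K$.

\st Indeed, the first condition of usability and the clause itself involve only the
regular atoms of the instance. The other two conditions only assert the existence
of tuples in extensions. This gives (E1). For (E2), keep the values of the free
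variables and one tuple from each non-empty extension, chosen so that the third
condition still holds.

A frame is a relational structure with two relations for each predicate. (Atoms
without arguments are fixed by all maps and are simply carried along.) We need the
following theorems. In both, the signature is finite and relational, and
substructures are induced.

\st\emph{Herwig's theorem} \cite{Her95}. Every finite structure $\fB_0$ is a
substructure of a finite structure $\fB_1$ such that each isomorphism between
substructures of $\fB_0$ extends to an automorphism of $\fB_1$.

\st\emph{The Ne\v{s}et\v{r}il--R\"odl theorem} \cite{NR77}, in the form of
\cite[Theorem 1.2]{EHN}. Let a class of finite structures be closed under
isomorphisms, substructures and free amalgams, i.e., unions of two structures which
agree on their common elements. Let $\fD$ and $\fB$ be members of the class equipped
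with linear orders. Then there is a linearly ordered member $\fC$ such that, for each
colouring of the copies of $\fD$ in $\fC$ with two colours, some copy of $\fB$ in
$\fC$ has all its copies of $\fD$ in one colour. Copies are required to respect the
orders.

\begin{lemma}[From Types to a Certificate]\label{closure}
$\Pi$ has a certificate iff there is a non-empty set $\Theta$ of types each of which
is provable over $\Theta$.
\end{lemma}

\noindent Proof. The types occurring in a certificate form such a set.

Conversely, let $\Theta$ be given. Each type determines a restriction to $K$, and all
types occurring in one frame determine the same restriction. Keeping only the types
with one such restriction, we may assume that it is common to all of $\Theta$.

For each $t\in\Theta$ choose a $\Theta$-frame $\fB_t$ whose clauses entail an atom
$u_t$ of type $t$. Rename constants so that these frames share only $K$, and let
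$\fB_0=(B_0,A_0,U_0)$ be their union. Each $\fB_t$ is a restriction of $\fB_0$. So
$\fB_0$ is a $\Theta$-frame, and by (E1) its clauses entail every $u_t$.

Let $\fB_1=(B_1,A_1,U_1)$ be the structure given by Herwig's theorem. Let $H$ be the
group of its automorphisms which fix $K$ pointwise. Define a frame
$\fB_2=(B_1,A_2,U_2)$ by
\[ A_2=\bigcup_{h\in H}h(A_0),\qquad U_2=\bigcup_{h\in H}h(U_0). \]
We have $A_0\subseteq A_2\subseteq A_1$ and $U_0\subseteq U_2\subseteq U_1$, so
$\fB_0$ is a restriction of $\fB_2$. Also, $H$ consists of automorphisms of $\fB_2$.
By (E1),

\st (1) the set of atoms entailed by $Cl(\fB_2)$ contains every $u_t$ and is invariant
under $H$.

\st An atom of $U_0$ has some type $t\in\Theta$. It is thus the image of $u_t$ under an
isomorphism between restrictions of $\fB_0$, and this isomorphism extends to a member
of $H$. By (1) all atoms of $U_0$, and then all atoms of $U_2$, are entailed. So
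$\fB_2$ is a certificate. \done

\begin{lemma}[Provability and Patterns]\label{ramsey}
A type $t\in\Theta$ is not provable over $\Theta$ iff some pattern refutes it over
$\Theta$.
\end{lemma}

\noindent Proof. Write $\cK$ for $\cK(t,\Theta)$. Renaming constants, we see that $t$ is
provable iff $Cl(\fB)$ entails $u$ for some $\fB\in\cK$. If $\cK$ is empty, both sides
of the lemma hold. Assume that it is not. The class is closed under restrictions to
supersets of $P$, and these do not change the ordered types of the remaining atoms.

Let $Z$ refute $t$, and let $\fB\in\cK$. By (E2) and (E1), each clause of $\fB$ is a
clause of a small restriction of $\fB$. So $M_Z(\fB)$ satisfies it. Since $\fP$ is
small, $u\notin M_Z(\fB)$. Hence $t$ is not provable.

For the converse we first check that the Ne\v{s}et\v{r}il--R\"odl theorem applies. View
a member of $\cK$ as a structure on its constants outside $P$. It has one relation for
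each predicate, each of $A$ and $U$, and each way of filling some but not all argument
places with elements of $P$. The atoms over $P$ are determined by $\fP$. Without the
orders, this class is closed under isomorphisms and substructures. It is also closed
under free amalgams. Indeed, each of the two frames is a restriction of their union, so
each atom of $U$ keeps its type.

In particular, some $\fB\in\cK$ contains a copy of every small member of $\cK$. It is
obtained as a union of copies which share only $P$. Let $z_1,\dots,z_n$ be the ordered
types in $\fB$ of atoms with a constant outside $P$. Let $\fD_i$ be the ordered frame
underlying $z_i$. An ordered frame has no non-trivial automorphism. So in any member of
$\cK$ the copies of $\fD_i$ correspond one-to-one to the atoms of ordered type $z_i$. Put
$\fC_0=\fB$, and let $\fC_i\in\cK$ be given by the theorem for $\fD_i$ and $\fC_{i-1}$.

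Suppose that $t$ is not provable. Then $Cl(\fC_n)$ has a model $M$ with $u\notin M$.
Colour each copy of $\fD_i$ according to whether its atom is in $M$. For $i=n,\dots,1$,
pass from the current copy of $\fC_i$ to a copy of $\fC_{i-1}$ on which the $i$-th
colouring is constant. We obtain an embedding $e$ of $\fB$ into $\fC_n$ such that

\st (1) whether $e(v)\in M$ depends only on the ordered type of $v$.

\st (An atom over $P$ is the only one of its ordered type.) By (1), $e^{-1}(M)=M_Z(\fB)$
for some pattern $Z$. This set omits $u$, and by (E1) it satisfies $Cl(\fB)$. Each small
member of $\cK$ embeds into $\fB$, so another use of (E1) shows that $Z$ refutes $t$.
\done

\st{\bf Proof of Proposition~\ref{correct}.} Each round removes one of finitely many
types. If the final $\Theta$ is non-empty, all its members are provable over it by
Lemma~\ref{ramsey}. Then $\Pi$ is not robust by Lemmas~\ref{closure} and~\ref{blow}.

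Conversely, if $\Pi$ is not robust, these two lemmas give a non-empty $\Theta^*$ whose
members are provable over $\Theta^*$. They are then provable over every larger set. By
Lemma~\ref{ramsey}, the inclusion $\Theta^*\subseteq\Theta$ is preserved in each round,
and the function returns $false$. \done

\subsection{The Trichotomy}

\begin{lemma}[Upper Bound without Disjunction]\label{space}
Robustness of non-disjunctive $\{>,\geq,\neq\}$-programs is in EXPSPACE.
\end{lemma}

\noindent Proof. A \emph{link} is a ground instance $r$ of a rule with a head atom $u$,
together with at most one tuple for each of its aggregate atoms, and exactly one for
each demanding atom. Let $W$ be the union of $pos(r)$ and the sets $cond(\bar t)$ for the
chosen tuples. A \emph{ring} is a sequence of links $\ell_0,\dots,\ell_n$ such that

\st (1) $u_{i+1}\in W_i$ for $i<n$, and $u_0\in W_n$;

\st (2) $u_j\notin pos(r_i)$ whenever $j\leq i$;

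\st (3) no $neg(r_i)$ meets $A=\bigcup_j(\{u_j\}\cup W_j)$.

\st We claim that $\Pi$ is not robust iff it has a ring. Given a ring, let
$U=\{u_0,\dots,u_n\}$. By (1) and (3), each $r_i$ is usable in the frame formed by $A$ and
$U$. By (2), the clauses entail $u_n,\dots,u_0$ in this order. So there is a certificate.

Conversely, suppose that $\Pi$ is not robust. By Lemma~\ref{blow} and
Proposition~\ref{exact}, some finite grounding has a vicious chain, which must be a
circle. Number its rules $r_0,\dots,r_n$ so that $r_n$ is slack. Choose a tuple from each
non-empty extension in such a way that (1) holds. Condition (3) holds since all bodies are
true in one set, which contains all heads and all $W_j$. Condition (2) holds since the only
atom of the circle which $pos(r_i)$ can contain is the next one, and $pos(r_n)$ contains
none. This proves the claim.

Let $K_0$ consist of $K$ and the constants of $\ell_0$. We may assume that

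\st (4) each constant outside $K_0$ occurs in a block of consecutive links only.

\st To achieve this, give such a constant a new name in each maximal block of consecutive
links in which it occurs. Condition (1) is preserved, since each of its atoms is shared by
two consecutive links or lies over $K_0$. A violation of (2) or (3) after the renaming
would give a violation before it.

A nondeterministic machine guesses the links one at a time. It stores $\ell_0$ and the
current link $\ell_i$. For each atom over $K_0$ and the constants of $\ell_i$, it records
whether the atom has occurred as a head, in some $W_j$, and in some $neg(r_j)$. Each constant
of the next link is either stored or new, and the names of discarded constants are reused as
new ones. By (4), the record of an atom is kept from its first occurrence to its last. So
(1)--(3) can all be checked. Polynomially many constants, and hence exponentially many
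records, are stored. Savitch's theorem gives the result. \done

\st For the lower bounds we use tilings. An instance consists of a finite set of tiles,
horizontal and vertical compatibility relations, and two tiles $d_{in}$ and $d_{out}$. A
\emph{solution} is a compatible tiling of a finite rectangle, with at least two rows and two
columns, which has $d_{in}$ in the lower left corner and $d_{out}$ in the upper right one. It
is a standard fact that the existence of a solution is undecidable, and that it is
EXPSPACE-complete if the width must be $2^n$ for a given $n\geq1$ in unary (see
\cite{vEB97}).

For a row $R$ and a column $\bar x$, let $[R,\bar x:d]$ abbreviate the atom
$tile_d(R,\bar x)$ together with $not\ tile_e(R,\bar x)$ for all tiles $e\neq d$. Let
$\odot k$ be a comparison satisfied by both $1$ and $2$. Each relation other than $=$ provides
one. Consider the rules
\begin{align*}
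&\text{(T1)}& start&\leftarrow card\{Z:g(Z)\}\odot k\\
&\text{(T2)}& at(R,S,\first)&\leftarrow start,\ [R,\first:d_{in}]\\
&\text{(T3)}& at(R,S,\bar y)&\leftarrow at(R,S,\bar x),\ next(\bar x,\bar y),\\
&&&\qquad [R,\bar x:d_1],\ [R,\bar y:d_2],\ [S,\bar x:d_3],\ [S,\bar y:d_4]\\
&\text{(T4)}& at(S,S',\first)&\leftarrow at(R,S,\last)\\
&\text{(T5)}& g(a)&\leftarrow at(R,S,\last),\ [S,\last:d_{out}].
\end{align*}
There is a rule (T3) for each compatible $2\times2$ block with lower row $d_1,d_2$ and upper
row $d_3,d_4$. We represent columns in three ways.

\begin{itemize}
\item \emph{Version 1}, for width $2^n$. Columns are $n$-tuples, $\first=(0,\dots,0)$ and
$\last=(1,\dots,1)$. The condition $next$ is empty. Each rule (T3) is written for each
$0\leq j<n$, with $\bar x=(X_1,\dots,X_j,0,1,\dots,1)$ and
$\bar y=(X_1,\dots,X_j,1,0,\dots,0)$.

\item \emph{Version 2}, for arbitrary width. Columns are single terms, $\first$ and $\last$ are
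distinct constants, and $next(X,Y)$ is
\[ s(X,Y),\ end(\last),\ not\ end(X),\ card\{Z:s(X,Z)\}\odot'k'. \]
Here $\odot'k'$ is one of $=1$, $\leq1$ and $<2$.

\item \emph{Version 3} is obtained from Version 2 by removing the aggregate atom from $next$ and
adding the constraint $\leftarrow s(X,Y),\ card\{Z:s(X,Z)\}>1$.
\end{itemize}

\begin{lemma}[Tilings and Disagreement]\label{tiling}
In each version, if there is a solution of the appropriate width, then \Alog\ and \Flog\
disagree on the program combined with some finite set of facts. Conversely, there is such a
solution if they disagree on a variation of a finite grounding, provided that in Version 3 no
rule is deleted.
\end{lemma}

\noindent Proof. Given a solution, name its rows by distinct constants. In Versions 2 and 3 do
the same for the columns, from $\first$ to $\last$. Let $F$ consist of $g(b)$ and the $tile$
facts describing the solution. In Versions 2 and 3 add $end(\last)$ and the $s$ facts for
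adjacent columns.

Let $A$ be the closure of $F\cup\{start\}$ under (T2)--(T5), where the $tile$, $s$ and $end$
atoms are evaluated in $F$. Following the rows of the solution, we see that $g(a)\in A$. The body
of (T1) is true in every set between $F$ and $A$, and the constraint of Version 3 is satisfied. So
$A$ is an \Slog\ answer set, and hence an \Flog\ answer set. But every rule for $A-F$ refers to
$A-F$. By Lemma~\ref{support}, $A$ is not an \Alog\ answer set.

Conversely, let $A$ be an \Flog\ answer set of a variation $\Pi'$ but not an \Alog\ one. By
Proposition~\ref{graph}, the finite graph $G(\Pi',A)$ has a cycle through a critical arc. Only
$start$, $g(a)$ and the $at$ atoms have outgoing arcs. The only arc between them which can be
critical leads from $start$ to $g(a)$. Reading the rest of the cycle backwards, we obtain an
instance of (T2), then instances of (T3) and (T4), and then an instance of (T5). Their bodies are
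true in $A$, and each uses the head of the preceding one.

The instances of (T4) divide this sequence into sweeps. In the $i$-th sweep the rows $R_i,R_{i+1}$
are fixed and the column moves from $\first$ to $\last$. In $A$, the rules (T3) allow at most one
successor for each column, and none for $\last$. (In Version 3 this holds because $A$ satisfies the
constraint.) So all sweeps visit the same columns $\bar x_0,\dots,\bar x_{w-1}$, where $w\geq2$. In
Version 1 we have $w=2^n$.

The bodies of (T3) show that for each row $R_i$ and column $\bar x_j$ exactly one atom
$tile_d(R_i,\bar x_j)$ is in $A$, and that all $2\times2$ blocks are compatible. The bodies of (T2)
and (T5) provide the corner tiles. This is a solution. \done

\st{\bf Proof of Proposition~\ref{tri}.}

\st\emph{Part 1.} All aggregate atoms are exact. Apply Corollary~\ref{weak} with a single level.

\st\emph{Part 2.} Decidability is Proposition~\ref{correct}. A frame with polynomially many constants
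has exponential size. So there are doubly exponentially many types, ordered types and small frames.
Guess the type and the pattern in each round of the function, verify the refutation, and accept when
$\Theta$ becomes empty. This takes doubly exponential time.

For non-disjunctive programs, membership in EXPSPACE is Lemma~\ref{space}. Hardness follows from
Version 1 of Lemma~\ref{tiling}, since that program has polynomial size and EXPSPACE is closed under
complement. The statement about \Slog\ follows from Lemma~\ref{blow} and the first part of
Proposition~\ref{exact}.

\st\emph{Part 3.} Here $\Gamma$ contains a relation other than $=$, which serves for (T1). It also
contains one of $=$, $\leq$ and $<$, which serves for $next$. So Version 2 is a non-disjunctive
$\Gamma$-program. By Lemma~\ref{tiling}, it is robust iff the tiling instance has no solution. \done

\st{\bf Proof of Proposition~\ref{facts}.} Apply Lemma~\ref{tiling} to Version 3 with the comparison
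$>0$ in (T1). \done

\end{document}
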